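# Stability of weak sharp minima under perturbations that are not uniformly small

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stability theorem of Studniarski and Taha (2003) for weak sharp minima of Lipschitzian problems in $\mathbb R^n$ is extended to lower semicontinuous perturbations which are unrestricted on an exceptional set containing only small continua. For $n\ge2$, the resulting distance estimate is optimal. We characterize the lower semicontinuous pointwise error bounds under which all compact sets of weak sharp minima are stable. For $n\ge 2$, we also find the exact thresholds for errors with small gradient norm and for errors on random grid cells.

**Keywords:** weak sharp minima, stability, exceptional sets, Sobolev norms, percolation.

## 1. Introduction

We ask how much must be known about a perturbation of the problem

$$P(f,S):\quad \text{minimize } f(x) \text{ subject to } x\in S,$$

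with $f:\mathbb R^n\to\mathbb R$ and $S\subset\mathbb R^n$, to conclude that a local solution survives near a given set $W$ of minimizers. Let $B(x,t)$ be the closed Euclidean ball, let $d_W$ be the distance from $W$, and put

$$W_t:=\{x\mid d_W(x)\le t\},\qquad U_t:=\{x\mid d_W(x)<t\}.$$

**DEFINITION 1** *Let $\varepsilon,\alpha>0$, $m\ge1$ and $K_0\ge0$. Problem $P(f,S)$ satisfies* condition (H) *if $f$ is constant on a closed set $W\subset S$ containing a point $x_0$, is Lipschitzian of rank $K_0$ on $W_\varepsilon$, and*

$$f(x)\ge f(x_0)+\alpha d_W^m(x)\quad\text{for all } x\in C:=S\cap W_\varepsilon. \tag{1}$$

The points of $W$ are then weak sharp local minimizers of order $m$; see Burke and Ferris (1993) and Studniarski and Ward (1999). Persistence of bounded sets of local minimizers under epi-continuous perturbations goes back to Robinson (1987). Hölder estimates under growth conditions can be found in Klatte (1994) and Klatte and Kummer (2022). Estimates in terms of distances between epigraphs were given by Attouch and Wets (1993) and Royset (2020).

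We understand stability as Hyers (1978) did: every nearby problem should have some local solution near $W$. Extending Studniarski (1989), Studniarski and Taha (2003, Theorem 1) proved this under (H) for compact $W$. They require the new objective to have a restricted Lipschitz rank, and the errors in the objective and in the feasible set to be small at every point of $W_\varepsilon$. The epigraphical results also need a lower estimate of the perturbed function at every point near $W$.

Our aim is to remove this requirement and to determine exactly what can replace it. The relevant size of the set where the errors are large turns out to be the diameter of the continua it contains.

In Section 2 we prove a stability theorem with such an exceptional set, show that its estimate is optimal, and obtain a necessary and sufficient condition on pointwise error bounds. No Lipschitz condition is imposed on the perturbation, and compactness of $W$ is weakened to boundedness of a component of $U_t$.

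Section 3 contains two applications for compact $W$ and $n\ge2$. First, errors supported in a fixed bounded region may be measured by a rearrangement-invariant norm of their gradient exactly when this norm dominates the Lorentz norm $L^{n-1,1}$. For $L^p$ and $n\ge3$ this means $p>n-1$, whereas uniform smallness needs $p>n$. Second, the data may be corrupted on random cells of a fine grid at any density below the site percolation threshold, but at no density above it. Section 4 treats inequality and equality constraints.

## 2. The case of an arbitrary feasible set

A *continuum* is a nonempty compact connected set. For $E\subset\mathbb R^n$, define

$$\kappa(E):=\sup\{\operatorname{diam}\Gamma\mid \Gamma\subset E \text{ is a continuum}\},\qquad \kappa(\emptyset):=0.$$

This number can be small even when $E$ has full measure. For instance, it equals $h\sqrt n$ for the union of the open cells of a cubic grid of mesh $h$.

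**DEFINITION 2** *Let $\widetilde f:\mathbb R^n\to\mathbb R$ and $\widetilde S\subset\mathbb R^n$. The pair $(\widetilde f,\widetilde S)$ is* closed *if $\widetilde C:=\widetilde S\cap W_\varepsilon$ is closed and the restriction of $\widetilde f$ to $\widetilde C$ is lower semicontinuous. A closed pair is a* $(\delta,\eta)$-perturbation off $E$ *if*

$$|\widetilde f(x)-f(x)|\le\delta,\qquad d_C(x)\le\eta\qquad\text{for all }x\in\widetilde C\setminus E. \tag{2}$$

We shall use the cut wire theorem (Nadler, 1992, Theorem 5.2): if no connected subset of a compact metric space $Y$ meets both of the closed sets $A_1,A_2\subset Y$, then $Y$ is the union of disjoint compact sets $Y_1\supset A_1$ and $Y_2\supset A_2$. Part (b) of the next lemma is a form of the classical boundary bumping theorem.

**LEMMA 1** (a) *Let $G$ be bounded and open, let $X:=\widetilde S\cap\operatorname{cl}G$ be closed, and let $\widetilde f$ be lower semicontinuous on $X$. If $P(\widetilde f,\widetilde S)$ has no local solution in $G$, then each $y\in\widetilde S\cap G$ lies in a continuum $\Gamma\subset X$ which meets $\operatorname{bd}G$ and on which $\widetilde f\le\widetilde f(y)$.*

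(b) *Let $\Gamma$ be a continuum, $x\in\Gamma$ and $s>\kappa(E)$. If $\Gamma\cap B(x,s)\subset E$, then $\Gamma\subset B(x,s)$.*

*Proof.* (a) The set $Y:=\{x\in X\mid \widetilde f(x)\le\widetilde f(y)\}$ is compact. Suppose that the component of $y$ in $Y$ misses $\operatorname{bd}G$. Then $Y$ splits into disjoint compact sets $Y_1\ni y$ and $Y_2\supset Y\cap\operatorname{bd}G$. Let $\bar x$ minimize $\widetilde f$ on $Y_1$. The set $G\setminus Y_2$ is a neighborhood of $\bar x$, and each $x\in\widetilde S$ in it either belongs to $Y_1$ or satisfies $\widetilde f(x)>\widetilde f(y)\ge\widetilde f(\bar x)$. Thus $\bar x$ is a local solution in $G$, a contradiction.

(b) No continuum in $Y:=\Gamma\cap B(x,s)$ joins $x$ to $\operatorname{bd}B(x,s)$, because it would lie in $E$ and have diameter at least $s$. Hence $x$ belongs to a compact, relatively open subset $Y_1$ of $Y$ contained in $\operatorname{int}B(x,s)$. This set is open and closed in $\Gamma$, so $\Gamma=Y_1$. ∎

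For $\delta,\eta,r,\kappa\ge0$, put

$$R=R(\delta,\eta,r,\kappa):=\kappa+\max\left\{r,\ \eta+\left(\frac{2\delta+K_0(r+\kappa+\eta)}{\alpha}\right)^{1/m}\right\}. \tag{3}$$

**THEOREM 1** *Assume* (H). *Let $(\widetilde f,\widetilde S)$ be a $(\delta,\eta)$-perturbation off a set $E$ with $\kappa(E)\le\kappa$, and let $R(\delta,\eta,r,\kappa)<t\le\varepsilon$. Then every bounded component of $U_t$ which meets $\widetilde S\cap W_r$ contains a local solution of $P(\widetilde f,\widetilde S)$.*

*In particular, if $W$ is compact and $\widetilde S\cap W_r\neq\emptyset$, there is a local solution $\bar x$ with $d_W(\bar x)<t$.*

*Proof.* Let $G$ be such a component, take $z\in G\cap\widetilde S\cap W_r$, and suppose that $G$ contains no local solution. The set $G$ is open, $d_W=t$ on $\operatorname{bd}G$, and $X:=\widetilde S\cap\operatorname{cl}G$ is a compact subset of $\widetilde C$. Choose $s>\kappa$ with $R(\delta,\eta,r,s)<t$. Then

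$$r+s<t,\qquad \eta+s<t,\qquad \alpha(t-s-\eta)^m>2\delta+K_0(r+s+\eta). \tag{4}$$

By Lemma 1(a), a continuum $\Gamma\subset X$ joins $z$ to $\operatorname{bd}G$. Since $r+s<t$, it is not contained in $B(z,s)$. Lemma 1(b) therefore gives a point $y\in(\Gamma\cap B(z,s))\setminus E$. We have $d_W(y)\le r+s<t$, so $y\in G$. By (2) and the Lipschitz condition on $f$,

$$\widetilde f(y)\le f(x_0)+K_0(r+s)+\delta. \tag{5}$$

Apply Lemma 1(a) again, now at $y$. We get a continuum $\Gamma'\subset X$ containing $y$ and a point $v\in\operatorname{bd}G$, with $\widetilde f\le\widetilde f(y)$ on $\Gamma'$. There is a point $y'\in(\Gamma'\cap B(v,s))\setminus E$, since otherwise Lemma 1(b) would give $y\in\Gamma'\subset E$.

We have $d_W(y')\ge t-s$ and, by (2), $d_C(y')\le\eta$. Use (1) at points of $C$ whose distances from $y'$ tend to $d_C(y')$. This yields

$$f(y')\ge f(x_0)+\alpha(t-s-\eta)^m-K_0\eta.$$

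It now follows from (2), (4) and (5) that

$$\widetilde f(y')>f(x_0)+K_0(r+s)+\delta\ge\widetilde f(y),$$

contrary to the choice of $\Gamma'$. ∎

**REMARK 1** Theorem 1 of Studniarski and Taha (2003) is contained in the case $E=\emptyset$. Its assumptions give (2) and $\widetilde S\cap W_r\ne\emptyset$ with

$$\delta=\frac\beta4,\qquad \eta=\frac{\beta}{2K},\qquad r=\frac{\alpha\varepsilon^m-\beta}{K_0+K},$$

where $K=K_0+\alpha m\varepsilon^{m-1}$ and $0<\beta<\alpha\varepsilon^m$. Here $r,\eta<\varepsilon$ and $\beta+K_0r<\alpha\varepsilon^m$. By convexity of the $m$th power,

$$2\delta+K_0(r+\eta)=\beta+K_0r-\alpha m\varepsilon^{m-1}\eta<\alpha(\varepsilon-\eta)^m.$$

Hence $R(\delta,\eta,r,0)<\varepsilon$.

To prove optimality, we remove local minimizers by cutting descending channels. This idea, and the relation between a depth $2\delta$ and an error $\delta$, are familiar from topological simplification of functions; see Bauer, Lange and Wardetzky (2012). The following version suits our purpose.

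**LEMMA 2** *Let $N\subset\mathbb R^n$ have finitely many points in each ball, let $\emptyset\neq N_0\subset N$, and let $M,\theta>0$. Let $a:N\to[-\theta,0)$, and let $v\mapsto v'$ map $N$ into itself so that $\sup_v\|v-v'\|<\infty$ and $a(v')<a(v)$ whenever $v'\ne v$. Define $T:=\bigcup_{v\in N}[v,v']$ and*

$$\psi_v(x):=\min_{0\le s\le1}\big\{M\|x-(1-s)v-sv'\|+(1-s)a(v)+sa(v')\big\},$$

$$F:=\min\Big\{\alpha d_{N_0}^m,\ \inf_{v\in N}\psi_v\Big\}.$$

*Then $F$ is locally Lipschitzian,*

$$\min\{\alpha d^m_{N_0},\,Md_T-\theta\}\le F\le\alpha d^m_{N_0}, \tag{6}$$

*and every local minimizer of $F$ is a point $v\in N$ with $v'=v$.*

*Proof.* Each $\psi_v$ is convex and Lipschitzian of rank $M$, and $\psi_v\ge Md_{[v,v']}-\theta$. This gives the first two assertions. Moreover, $\psi_v(v)\le a(v)$, and $\psi_v$ attains its minimum $a(v')$ only at $v'$.

The function $F$ is the infimum of the convex functions $\psi_v$, $v\in N$, and $\alpha\|\cdot-v\|^m$, $v\in N_0$. At each point only finitely many of them lie below a given level, so the infimum is attained. If $x$ is a local minimizer of $F$, then any of these functions which equals $F(x)$ at $x$ has a local, hence global, minimum at $x$.

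Such a function cannot be $\alpha\|\cdot-v\|^m$, because $F(v)\le a(v)<0$. Hence $x=v'\in N$ for some $v$, and $F(x)=a(x)$. Since $\psi_x(x)\le a(x)$, we also have $\psi_x(x)=F(x)$. Thus $x$ minimizes $\psi_x$, which means that $x'=x$. ∎

The three parts of the next theorem concern formula (3), the bounded components, and the exceptional set, respectively.

**THEOREM 2** (a) *Let $n\ge2$, $\delta>0$, $K_0\ge\alpha\varepsilon^{m-1}$, and let $t\le\varepsilon$ satisfy $r+2\kappa+\eta<t<R$. There exist a problem satisfying* (H) *with $W=\{0\}$, a set $E$ with $\kappa(E)\le\kappa$, and a $(\delta,\eta)$-perturbation off $E$ with $\widetilde S\cap W_r\neq\emptyset$ which has no local solution in $U_t$. If $R\le\varepsilon$, such numbers $t$ exist arbitrarily close to $R$.*

(b) *Let $W$ be any nonempty closed set, $f=\alpha d_W^m$, $0<t\le\varepsilon$ and $t<(2\delta/\alpha)^{1/m}=R(\delta,0,0,0)$. There is a locally Lipschitzian $\widetilde f$ with $|\widetilde f-f|\le\delta$ on $W_\varepsilon$ which has at most one local minimizer in each bounded component of $U_t$, and no other local minimizer in $\mathbb R^n$.*

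(c) *Let an open set $E$ contain a continuum joining $z$ to a point outside $B(z,\varepsilon)$. Let $f=\alpha\|\cdot-z\|^m$ and $\theta>0$. There is a locally Lipschitzian $\widetilde f$ with $-\theta\le\widetilde f\le f$ which equals $f$ on $B(z,\varepsilon)\setminus E$ and has no local minimizer in $B(z,\varepsilon)$.*

*Proof.* (a) Put $\ell:=t-\kappa-\eta$ and $\rho:=r+\kappa$. The assumptions on $t$ give

$$\rho<\ell\le\varepsilon,\qquad \alpha\ell^m-K_0\eta<K_0\rho+2\delta. \tag{7}$$

With $e_1,e_2$ the first two unit vectors, define $S:=[0,\ell e_1]$ and

$$\varphi(x):=\max_{0\le s\le\ell}\big(\alpha s^m-K_0\|x-se_1\|\big),\qquad f(x):=\max\{K_0\min(\|x\|,\rho),\ \varphi(x)\}.$$

Since $\alpha s^m\le K_0s$ on $[0,\varepsilon]$, we have $f(0)=0$, and (H) holds with $C=S$.

Consider the arc formed by $[0,\eta e_2]$, by $[\eta e_2,\ell e_1+\eta e_2]$, and by the quarter circle with center $\ell e_1$ leading on to $(\ell+\eta)e_1$. The norm increases strictly along this arc, and $d_C\le\eta$ on it. We have $\varphi\le0$ on the first piece and $\varphi\le\alpha\ell^m-K_0\eta$ on the other two.

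Let $\Lambda$ be the compact subarc where $\|x\|\ge\rho$. By (7), $K_0\rho\le f<K_0\rho+2\delta$ on $\Lambda$. So, for small $\theta>0$, the function

$$\widetilde f(x):=K_0\rho+\delta-\theta\|x\|$$

satisfies $|\widetilde f-f|\le\delta$ on $\Lambda$. Extend $\Lambda$ by two radial segments of length $\kappa$, inward to norm $r$ and outward to norm $t$. Call the resulting arc $\widetilde S$, and put $E:=\widetilde S\setminus\Lambda$. Then $\kappa(E)\le\kappa$ and (2) holds. As $\widetilde f$ decreases strictly along $\widetilde S$, the only local solution is $te_1$.

Finally, let $R\le\varepsilon$, and let $\ell_*$ be the $m$th root occurring in (3). Then $K_0\ell_*\ge\alpha\ell_*^m>K_0(r+\kappa)$, whence $R>r+2\kappa+\eta$.

(b) Take $\tau,\theta>0$ so small that, with $M:=\alpha m(\varepsilon+\tau)^{m-1}$,

$$\alpha(t+\tau)^m+\theta+M\tau<2\delta.$$

Let $N$ be a maximal subset of $W$ with mutual distances at least $\tau$. Then $d_W\le d_N\le d_W+\tau$. Form a locally finite graph by joining distinct points of $N$ at distance at most $2(t+\tau)$.

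The open balls of radius $t+\tau$ centered in $N$ cover $U_t$. If $G$ is a component of $U_t$, the centers of the balls meeting $G$ therefore lie in one component of the graph. This component contains $N\cap G$, and it is infinite if $G$ is unbounded.

In each finite component of the graph, choose a root $v$ and put $v':=v$, $b(v):=0$. In each infinite component, choose an infinite path of distinct vertices $v_0,v_1,\dots$ (König's lemma) and put $v_j':=v_{j+1}$, $b(v_j):=2^{-j}$. For a vertex $v$ at graph distance $j\ge1$ from the chosen root or path, let $v'$ be a neighbor at distance $j-1$, and put $b(v):=2-2^{-j}$.

Apply Lemma 2 with $N_0=N$ and $a=\theta(b-2)/2$. Only roots can be local minimizers of $F$, and they lie in distinct bounded components of $U_t$. The function $f$ has rank $M$ on $W_{\varepsilon+\tau}$, and $d_W\le t+\tau$ on $T$. Thus $Md_T\ge f-\alpha(t+\tau)^m$ on $W_\varepsilon$, and (6) gives

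$$-\alpha(t+\tau)^m-\theta\le F-f\le M\tau\quad\text{on }W_\varepsilon.$$

Adding a suitable constant to $F$ produces $\widetilde f$.

(c) Since $E$ is open, it contains a polygonal line $T$ with distinct vertices $z=v_0,\dots,v_l$, where $v_l\notin B(z,\varepsilon)$. Apply Lemma 2 to these vertices with $N_0=\{z\}$, $v_j'=v_{j+1}$ for $j<l$, $v_l'=v_l$, and strictly decreasing values $a(v_j)\in[-\theta,0)$. Choose $M$ so that $Md_T-\theta\ge\alpha\varepsilon^m$ outside $E$. By (6), $\widetilde f:=F$ has the required properties. ∎

We can now identify the weakest pointwise error bounds that ensure stability.

**THEOREM 3** *For lower semicontinuous functions $b_k:\mathbb R^n\to[0,\infty]$, the following conditions are equivalent:*

(i) *$\kappa(\{b_k>\lambda\}\cap B(0,L))\to0$ for all $\lambda,L>0$.*

(ii) *Whenever* (H) *holds with $W$ compact, and $(f_k,S_k)$ are closed pairs such that $\inf_{S_k}d_W\to0$ and, for some $\delta_k\to0$,*

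$$|f_k-f|\le b_k+\delta_k,\qquad d_C\le b_k+\delta_k\qquad\text{on }S_k\cap W_\varepsilon,$$

*the problems $P(f_k,S_k)$ have, for large $k$, local solutions $x_k$ with $d_W(x_k)\to0$.*

(iii) *Assertion* (ii) *holds for $S_k=S=\mathbb R^n$, $W=\{x_0\}$, $f=\alpha\|\cdot-x_0\|^m$ and locally Lipschitzian $f_k$, for all $x_0,\alpha,\varepsilon$ and one fixed $m\geq1$.*

*Proof.* Assume (i). Given $t\in(0,\varepsilon]$, choose $\lambda>0$ with $R(2\lambda,2\lambda,\lambda,\lambda)<t$. For large $k$, Theorem 1 applies with $E=\{b_k>\lambda\}\cap W_\varepsilon$ and gives a local solution in $U_t$. This proves (ii), which contains (iii).

Suppose that (i) fails. Then, for some $\lambda,\varepsilon>0$ and along a subsequence, the open set $E_k:=\{b_k>\lambda\}$ contains a continuum joining a point $z_k$ to a point outside $B(z_k,2\varepsilon)$. We may assume that $z_k\to x_0$ and $\|z_k-x_0\|\le\varepsilon$.

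Choose $\alpha>0$ with $\alpha(2\varepsilon)^m\le\lambda/2$. Let $f_k$ be given by Theorem 2(c) for $E_k$, $z_k$, the radius $2\varepsilon$ and $\theta=\lambda/2$. On $B(x_0,\varepsilon)$ we have $\big|f_k-\alpha\|\cdot-z_k\|^m\big|\le b_k$, and $\alpha\|\cdot-z_k\|^m$ tends uniformly to $f:=\alpha\|\cdot-x_0\|^m$. Yet $f_k$ has no local minimizer in this ball. Taking $f_k=f$ for the remaining indices, we see that (iii) fails. ∎

## 3. The cases of integral and random errors

In this section $n\ge2$, $d:=n-1$, $\omega$ is the volume of the unit ball of $\mathbb R^d$, and $|A|$ is the Lebesgue measure of $A$. The letter $c$ denotes positive constants which may change from line to line. Let $\mathcal L$ be the set of compactly supported Lipschitzian functions on $\mathbb R^n$, of any rank. Define

$$\|g\|_{d,1}:=\int_0^\infty|\{|g|>\sigma\}|^{1/d}\,d\sigma,\qquad N_p(u):=\begin{cases}\|\nabla u\|_{d,1},&p=d,\\ \|\nabla u\|_{L^p},&d<p<n.\end{cases}$$

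The next lemma is a form of the classical lower bound for the capacity of a continuum; see Maz'ya (2011). We derive it from the Lorentz space estimate of Stein (1981), applied on hyperplanes. Restriction to hypersurfaces is also the source of the exponent $n-1$ and of the space $L^{n-1,1}$ in the theory of monotone Sobolev functions; see Manfredi (1994) and Onninen (2000).

**LEMMA 3** *For $d\le p<n$ there is $c=c(n,p)$ such that, for all $u\in\mathcal L$ and $\lambda>0$,*

$$\kappa(\{|u|>\lambda\})\le c\,\big(N_p(u)/\lambda\big)^{p/(n-p)}. \tag{8}$$

*Proof.* Let $v$ be Lipschitzian with compact support in $\mathbb R^d$. Integration along the rays from $x$ gives

$$|v(x)|\le\frac1{d\,\omega}\int\|\nabla v(y)\|\,\|x-y\|^{1-d}\,dy.$$

Among sets $A$ of given measure, $\int_A\|x-y\|^{1-d}dy$ is largest for a ball centered at $x$, where it equals $d\,\omega\,(|A|/\omega)^{1/d}$. Integrating over the level sets of $\|\nabla v\|$, we get

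$$\omega^{1/d}\sup|v|\le\int_0^\infty|\{\|\nabla v\|>\sigma\}|^{1/d}\,d\sigma. \tag{9}$$

Take a continuum of diameter $h>0$ in $\{|u|>\lambda\}$. In suitable orthonormal coordinates it meets every hyperplane $x_1=s$ with $0\le s\le h$. Let $\mu(s,\sigma)$ be the measure of $\{y\in\mathbb R^d\mid\|\nabla u(s,y)\|>\sigma\}$. By (9),

$$\omega^{1/d}\lambda\le\int_0^\infty \mu(s,\sigma)^{1/d}\,d\sigma\quad\text{for almost all }s\in[0,h].$$

Taking norms in $L^d(0,h)$ and using Minkowski's integral inequality, we obtain $(\omega h)^{1/d}\lambda\le\|\nabla u\|_{d,1}$. This is (8) for $p=d$.

For $d<p<n$, put $w:=(|u|-\lambda/2)_+$ and $A:=\{|u|>\lambda/2\}$. The measure of $\{\|\nabla w\|>\sigma\}$ is at most $\min\{|A|,(N_p(u)/\sigma)^p\}$. Since $p>d$, integration gives

$$\|\nabla w\|_{d,1}\le cN_p(u)\,|A|^{1/d-1/p}.$$

By the Sobolev and Chebyshev inequalities, $|A|\le c(N_p(u)/\lambda)^{np/(n-p)}$. Now apply the case $p=d$ to $w$ at the level $\lambda/2$, and observe that

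$$d\left(1+\Big(\frac1d-\frac1p\Big)\frac{np}{n-p}\right)=\frac p{n-p}.\qquad∎$$

**THEOREM 4** *Assume* (H) *with $W$ compact, and let $n-1\le p<n$. There are $c,\nu_0>0$, depending only on $n,p,\alpha,m,K_0,\varepsilon$, with the following property. Let $\delta,r\ge0$ and $u\in\mathcal L$, and let $(\widetilde f,\widetilde S)$ be a closed pair such that $\widetilde S\cap W_r\ne\emptyset$ and*

$$|\widetilde f-f|\le\delta+|u|,\qquad d_C\le\delta+|u|\qquad\text{on }\widetilde C.$$

*If $\nu:=\delta+r+N_p(u)^{p/n}\in(0,\nu_0]$, then $P(\widetilde f,\widetilde S)$ has a local solution $\bar x$ with $d_W(\bar x)\le c\,\nu^{1/m}$.*

*Proof.* The pair is a $(2\nu,2\nu)$-perturbation off $E:=\{|u|>\nu\}$. Since $N_p(u)\le\nu^{n/p}$, Lemma 3 gives $\kappa(E)\le c_1\nu$. For $\nu\le1$ we have $R(2\nu,2\nu,\nu,c_1\nu)\le c_2\nu^{1/m}$. Apply Theorem 1 with $t=2c_2\nu^{1/m}$, which is at most $\varepsilon$ if $\nu_0$ is small. ∎

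**EXAMPLE 1** (a) The exponent $p/(nm)$ of $N_p(u)$ in Theorem 4 cannot be increased. For $0<h<1$, the function

$$f(x):=\max\{\|x\|^m,\min(\|x\|,h)\}$$

satisfies (H) with $S=\mathbb R^n$, $W=\{0\}$, $\alpha=\varepsilon=1$ and $K_0=m$. Put $t:=h^{1/m}$ and $u(x):=(h-\|x\|)_++\theta(t-\|x\|)_+$. For small $\theta>0$ we have $N_p(u)\le ch^{n/p}$. On $B(0,t)$, however, $f+u=h+\theta(t-\|\cdot\|)$, so no local minimizer has norm less than $h^{1/m}$.

(b) The perturbed problems in Theorem 4 need not epi-converge to the original one. Let $(a_j)$ be dense in $\mathbb R^n$, and let

$$u_k(x):=-k\max_{j\le k}\,(1-\|x-a_j\|/\rho_k)_+.$$

Then $N_p(u_k)\to0$ if $\rho_k\to0$ fast enough, while $\|\cdot\|^m+u_k$ epi-converges to the constant $-\infty$.

We next show that the Lorentz norm is the weakest possible. Fix the cylinder

$$Z:=\{(x_1,y)\in\mathbb R\times\mathbb R^d\mid |x_1|\le2,\ \|y\|\le1\}.$$

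Call a norm $\|\cdot\|_X$ on $L^\infty(Z)$ *rearrangement-invariant* if $\|g\|_X\le\|g'\|_X$ whenever $|\{|g|>\sigma\}|\le|\{|g'|>\sigma\}|$ for all $\sigma>0$. As above, the norm of a gradient means the norm of its Euclidean length.

**THEOREM 5** *For a rearrangement-invariant norm, the following conditions are equivalent:*

(i) *There is $c$ such that $\|g\|_{n-1,1}\le c\|g\|_X$ for all $g\in L^\infty(Z)$.*

(ii) *Whenever* (H) *holds with $W$ compact and $S$ closed, and $u_k\in\mathcal L$ are supported in $Z$ with $\|\nabla u_k\|_X\to0$, the problems $P(f+u_k,S)$ have, for large $k$, local solutions $x_k$ with $d_W(x_k)\to0$.*

*If* (i) *fails, then* (ii) *fails already for $f=\|\cdot\|^m$ and $S=\mathbb R^n$. For $X=L^p$, $1\le p\le\infty$, the conditions hold exactly when $p>n-1$ or $n=2$.*

*Proof.* Theorem 4 with $p=d$, $r=0$ and $\delta=1/k$ shows that (i) implies (ii).

If (i) fails, there are $g_k$ with $\|g_k\|_X\to0$ and $\|g_k\|_{d,1}=(4\omega)^{1/d}$. After rearrangement we may assume that $g_k(x_1,y)=G_k(\|y\|)$, where $G_k\ge0$ is bounded and nonincreasing on $[0,1]$. Then $|\{g_k>\sigma\}|=4\omega|\{G_k>\sigma\}|^d$, and so $\int_0^1G_k=1$.

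Choose a Lipschitzian $\zeta\ge0$ supported in $[-2,2]$ with $\zeta(s)=(m+1)(s+1)$ on $[-1,1]$. Put

$$v_k(y):=\int_{\min(\|y\|,1)}^1G_k(s)\,ds,\qquad u_k(x_1,y):=-\zeta(x_1)v_k(y).$$

The function $u_k\in\mathcal L$ is supported in $Z$. Both $v_k(y)$ and $\|\nabla v_k(y)\|$ are at most $G_k(\|y\|)$ almost everywhere in the unit ball. Hence $\|\nabla u_k\|_X\le c\|g_k\|_X\to0$.

For fixed $x_1$, the function $\|x\|^m+u_k(x)$ increases strictly with $\|y\|$, so its local minimizers have $y=0$. For $y=0$ and $|x_1|\le1$ it equals $|x_1|^m-(m+1)(x_1+1)$, which decreases strictly. Thus it has no local minimizer in the open unit ball.

For $p>d$, condition (i) follows from Chebyshev's inequality as in Lemma 3. For $n=2$, the norm $\|\cdot\|_{1,1}$ is the $L^1$ norm. For $d\ge2$ and $p\le d$, the functions $g_k:=\min\{k,1/\|y\|\}$ on $Z$ satisfy $\|g_k\|_{d,1}=(4\omega)^{1/d}(1+\log k)$ and $\|g_k\|_{L^p}\le c(1+\log k)^{1/d}$, so (i) fails. ∎

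Finally, mark each closed cube of the grid $h\mathbb Z^n$ independently with probability $q$, and let $E_h$ be the interior of the union of the marked cubes. A *cluster* is a maximal family of marked cubes connected through $(n-1)$-dimensional faces. Let $q_c$ be the critical probability of site percolation on $\mathbb Z^n$.

For $q>q_c$, an infinite cluster exists almost surely. For $q<q_c$, there is $\gamma>0$ such that the cluster of a given cube has at least $j$ cubes with probability at most $e^{-\gamma j}$. This rests on work of Menshikov, Aizenman, Barsky and Newman; see Antunović and Veselić (2008, Theorem 3).

**COROLLARY 1** (a) *Let $q<q_c$, and assume* (H) *with $W$ compact. There are $c,\nu_0>0$ such that the following holds with probability tending to $1$ as $h\to0$. If*

$$\nu:=\delta+\eta+r+h\log(1/h)\le\nu_0,$$

*then every $(\delta,\eta)$-perturbation off $E_h$ with $\widetilde S\cap W_r\neq\emptyset$ has a local solution $\bar x$ with $d_W(\bar x)\le c\nu^{1/m}$.*

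(b) *Let $q>q_c$, $\delta>0$ and $f=\|\cdot\|^m$. With probability tending to $1$ as $h\to0$, some locally Lipschitzian $\widetilde f$ with $|\widetilde f-f|\le\delta$ on $B(0,1)\setminus E_h$ has no local minimizer in $B(0,1)$.*

*Proof.* (a) All cubes containing a point $x\in E_h$ are marked and belong to one cluster, which is locally constant as a function of $x$. Thus any continuum in $E_h\cap W_\varepsilon$ is covered by a single cluster meeting $W_\varepsilon$.

Only $O(h^{-n})$ cubes meet $W_\varepsilon$. With probability $1-O(h)$, none of their clusters has more than $(n+1)\gamma^{-1}\log(1/h)$ cubes. Then $\kappa(E_h\cap W_\varepsilon)\le ch\log(1/h)$, and Theorem 1 applies as in the proof of Theorem 4.

(b) Choose $\tau\in(0,1)$ such that $\big|\|x-z\|^m-\|x\|^m\big|\le\delta$ for $\|x\|\le1$ and $\|z\|\le\tau$. With probability tending to $1$, some cube of an infinite cluster has its center $z$ in $B(0,\tau)$. Segments between the centers of marked cubes with a common $(n-1)$-dimensional face lie in $E_h$. Hence Theorem 2(c) applies with $\alpha=1$ and $\varepsilon=2$. ∎

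## 4. Sets described by inequality and equality constraints

Let $I,J$ be disjoint finite sets, and let

$$S=\{x\mid g_i(x)\le0,\ i\in I;\ \ g_j(x)=0,\ j\in J\},$$

where the real-valued functions $g_i$ are lower semicontinuous and the $g_j$ are continuous. The set $\widetilde S$ is defined in the same way by functions $\widetilde g_i,\widetilde g_j$ with the same continuity properties. Errors on an exceptional set could now make $\widetilde S$ empty, so we need a constraint qualification which provides a whole continuum of candidate feasible points.

Let $l$ be the number of elements of $J$, let $g_J:=(g_j)_{j\in J}$, and let $D$ be the closed unit ball of $\mathbb R^l$ (a point if $l=0$). We use the following condition.

(Q) For each $r>0$ there is a continuous map $\Phi:[0,1]\times D\to W_r$ such that $\Phi(\{0\}\times D)\cap\Phi(\{1\}\times D)=\emptyset$,

$$\sup g_i\circ\Phi<0\ \ (i\in I),\qquad \langle g_J(\Phi(s,y)),y\rangle>0\ \ (s\in[0,1],\ \|y\|=1).$$

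We also need the theorem of Browder (1960): if $T:[0,1]\times D\to D$ is continuous, then $\{(s,y)\mid T(s,y)=y\}$ contains a continuum meeting both $\{0\}\times D$ and $\{1\}\times D$.

**THEOREM 6** *Assume* (H) *with $W$ compact, and assume* (Q). *For each $t\in(0,\varepsilon]$ there is $\delta>0$ with the following property. If $\widetilde f$ is lower semicontinuous, $\kappa(E)\le\delta$, and*

$$|\widetilde f-f|\le\delta,\qquad |\widetilde g_i-g_i|\le\delta\ \ (i\in I\cup J)\qquad\text{on }W_\varepsilon\setminus E,$$

*then $P(\widetilde f,\widetilde S)$ has a local solution in $U_t$.*

*Proof.* Fix $r>0$ with $R(r,r,r,r)<t$, and take $\Phi$ from (Q). For small $\delta\in(0,r]$,

$$x\in W_\varepsilon,\quad g_i(x)\le\delta\ (i\in I),\quad |g_j(x)|\le\delta\ (j\in J)\quad\Longrightarrow\quad d_C(x)\le r. \tag{10}$$

This is the compactness argument of Studniarski and Taha (2003, Lemma 3): counterexamples with $\delta\to0$ would accumulate at a point of $C$ with $d_C\ge r$.

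Decrease $\delta$ so that it is smaller than the distance between $\Phi(\{0\}\times D)$ and $\Phi(\{1\}\times D)$, and so that

$$g_i\circ\Phi\le-\delta\ \ (i\in I),\qquad \langle g_J(\Phi(s,y)),y\rangle>\delta\sqrt l\ \ (\|y\|=1). \tag{11}$$

By (10), the pair $(\widetilde f,\widetilde S)$ is an $(r,r)$-perturbation off $E$. In view of Theorem 1, it remains to find a point of $\widetilde S\cap W_r$.

For $j\in J$, define the continuous function

$$\widehat g_j:=g_j+\max\{-\delta,\min\{\delta,\widetilde g_j-g_j\}\}.$$

Let $T(s,y)$ be the projection of $y-\widehat g_J(\Phi(s,y))$ onto $D$. A fixed point with $\|y\|=1$ would satisfy $\langle\widehat g_J(\Phi(s,y)),y\rangle\le0$, contrary to (11). Hence $\widehat g_J\circ\Phi=0$ at all fixed points.

The image under $\Phi$ of the continuum from Browder's theorem has diameter greater than $\delta$. It therefore contains a point $z\notin E$, and $z\in W_r$. At this point, $\widetilde g_j(z)=\widehat g_j(z)=0$ for $j\in J$, and $\widetilde g_i(z)\le g_i(z)+\delta\le0$ for $i\in I$. Thus $z\in\widetilde S\cap W_r$. ∎

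**REMARK 2** (a) The hypotheses of Theorem 3 of Studniarski and Taha (2003), where $J=\emptyset$, imply (Q). Take $\Phi(s)=x_0+\tau(1+s)v$, with their descent direction $v\neq0$ and small $\tau>0$.

(b) For $C^1$ constraints with $l<n$, condition (Q) follows from the Mangasarian–Fromovitz condition at $x_0$. Choose $v\ne0$ with $g_J'(x_0)v=0$ and $g_i'(x_0)v<0$ for the active $i\in I$, and let $A$ be a right inverse of $g_J'(x_0)$. Put

$$\Phi(s,y):=x_0+\tau\big((1+s)v+\sigma Ay\big).$$

Then $g_J(\Phi(s,y))=\tau\sigma y+o(\tau)$, and (Q) holds if first $\sigma>0$ and then $\tau>0$ are taken small.

The restriction $l<n$ is needed. If $g_J(x)=x$, the only feasible point can be removed by changing an inactive inequality on an arbitrarily small ball.

(c) Lemma 3, applied to the sum of the absolute errors, shows that Theorem 6 covers perturbations of all the data by functions from $\mathcal L$ whose gradients are small in $L^p$, $n-1<p<n$.
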